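# A Necessary and Sufficient Condition for Strong Consistency of the Modified Partitioning Estimate under Exponential-Type α-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\{(X_i,Y_i)\}$ be identically distributed, not necessarily stationary, with $E|Y|<\infty$ and $\alpha(t)=O(e^{-ct^\gamma})$. Consider shrinking nested partitions into cells of equal volume $v_n$ that tile the unit cube, and nondecreasing truncation levels $b_n\to\infty$. We find a condition on $(v_n,b_n)$ that is necessary and sufficient for the modified partitioning estimate to be strongly consistent at almost every point for all such samples. Under geometric mixing, Yao and Du required $nv_n/b_n\gg\log^2n$. The true threshold is $(\log\log n)^2$ when $b_n$ is a power of $\log n$, and $\log n$ when $b_n=n^\beta$, $0<\beta<1$. Under additional smoothness and moment assumptions, with parameters updated at dyadic times, we also improve their convergence rate.

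**Keywords** nonparametric regression; modified partitioning estimate; strong consistency; necessary and sufficient condition; α-mixing.

**MR(2020) Subject Classification** 62G08; 62G20; 60F15

## 1. Introduction and some lemmas

Let $(X_i,Y_i)$, $i\ge1$, have the same law as a vector $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$. Write $F$ for the law of $X$ and $m(x)=E(Y|X=x)$. Let $\alpha(t)$ be the supremum of $|P(G\cap H)-P(G)P(H)|$ over all $j$, all events $G$ determined by the observations up to time $j$, and all events $H$ determined by those from time $j+t$ on. We assume that
$$\alpha(t)\le C_0\exp(-c_0t^\gamma),\qquad t\ge1,\tag{1.1}$$
for some $C_0,c_0>0$. The exponent $\gamma>0$ is fixed, and $\kappa=1/\gamma$. Geometric mixing is the case $\kappa=1$.

Throughout, $\mathcal A_n$ are countable Borel partitions of $R^d$, each refining the preceding one, and the largest diameter of the cells meeting any given ball tends to 0. Let $A_n(x)$ be the cell containing $x$ and $v_n(x)$ its volume. For $b_n\to\infty$, the modified partitioning estimate is
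$$\widetilde m_n(x)=\frac{\sum_{i\le n}Y_iI(|Y_i|\le b_n)I_{A_n(x)}(X_i)}{\sum_{i\le n}I_{A_n(x)}(X_i)},\qquad 0/0=0 .$$
We call it *strongly consistent* if $\widetilde m_n(x)\to m(x)$ a.s. for $F$-a.e. $x$.

For independent data this mode of convergence was studied by Devroye [2] and by Algoet and Györfi [3]. Truncated responses were used for kernel estimates by Cheng [4]. The estimate $\widetilde m_n$ was treated in [5] for independent samples and in [6] for φ-mixing samples. Yao and Du [1] proved strong consistency under geometric α-mixing when
$$nv_n(x)/(b_n\log^2n)\to\infty\quad\text{a.e. }[F].\tag{1.2}$$
Sufficient conditions for kernel estimates under mixing are given in [7, 8]. The usual method applies blocking or a Bernstein inequality at a fixed point, which costs powers of $\log n$; see [9] and, for a recent instance, [10]. We know of no earlier necessary and sufficient condition for $\widetilde m_n$ under α-mixing.

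Theorems 2.1 and 3.1 give such a condition for cells of equal volume and nondecreasing $b_n$. The sufficiency theorem also covers unequal cells and contains the consistency theorem of [1]. Necessity refers to the class of identically distributed samples, which is the class considered in [1]. Our counterexamples need not be stationary, and we do not claim necessity within the stationary subclass.

The gain comes from averaging over cells. Mixing permits long visits to a given cell, but only in few cells (Lemma 3). Lemma 4 gives a tail bound that is linear in the laws of the summands. It can therefore be summed over the cells and over the sizes of $|Y|$ using only a first moment.

We use the following notation.

(1) $p_n(x)=F(A_n(x))$, $\ \bar\varphi(A)=E(\varphi(Y)|X\in A)$, and $T_n(\varphi,A)=\sum_{i\le n}\varphi(Y_i)I_A(X_i)$.

(2) $D_k=\{n:2^k\le n<2^{k+1}\}$.

(3) $C,c$ are positive constants that may change from line to line; $C(x),c(x)$ may depend on $x$.

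(4) For $\lambda>0$ and $y\ge4$,
$$h(\lambda,y)=\min\Big\{\frac{\lambda}{y(\log y)^\kappa},\ \Big(\frac\lambda y\Big)^{1/(1+\kappa)}\Big\}.$$
For $t\ge1$ this function satisfies
$$t^{1/(1+\kappa)}h(\lambda,y)\le h(t\lambda,y)\le t\,h(\lambda,y),\qquad h(\lambda,ty)\le t^{-1/(1+\kappa)}h(\lambda,y).\tag{1.3}$$

**Lemma 1** *Let $E|\varphi(Y)|<\infty$. For $F$-a.e. $x$, all $p_n(x)$ are positive, $\bar\varphi(A_n(x))\to E(\varphi(Y)|X=x)$, and $\limsup v_n(x)/p_n(x)<\infty$.*

**Proof** These are Lemmas 1 and 2 of [1]. The limit is the martingale convergence theorem. The last assertion holds because, on any bounded cell, $v_n/p_n$ is eventually a nonnegative supermartingale under $F$. □

**Lemma 2** *Let $U_1,\dots,U_N$ take values in an interval of length $B$, and let the mixing coefficient between $\sigma(U_1,\dots,U_{j-1})$ and $\sigma(U_j)$ be at most $\alpha_0$ for each $j$. On an enlarged space there are independent $U_j^*\overset d=U_j$ with $E|U_j-U_j^*|\le4B\alpha_0$.*

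**Proof** Rio's coupling lemma [11, Lemma 5.2] gives the following. If $U$ lies in an interval of length $B$, and $\xi$ is uniform and independent of $\mathcal G\vee\sigma(U)$, then there is a $\mathcal G\vee\sigma(U,\xi)$-measurable copy $U^*$ of $U$, independent of $\mathcal G$, with $E|U-U^*|\le4B\alpha(\mathcal G,\sigma(U))$. Apply it successively with independent $\xi_j$ and $\mathcal G=\sigma(U_i,\xi_i:i<j)$. □

**Lemma 3** *Assume (1.1). Let $\mathcal D$ be a countable family of disjoint Borel sets of $F$-measure at most $p$. Let $i$ belong to a block of at most $L$ consecutive indices. Let $S_i-1$ be the number of other indices $j$ in the block for which $X_j$ and $X_i$ lie in the same member of $\mathcal D$. Then*
$$P(S_i>s)\le Lp+C\exp(-c_1s^\gamma),\qquad s\ge1,$$
*where $C,c_1$ depend only on the constants in (1.1).*

**Proof** We use the random sign argument of Rio [11, Section 1.5]. Put $f=\sum_{A\in\mathcal D}e_AI_A$ with signs $e_A=\pm1$. Since $|f|\le1$, we have $|\mathrm{Cov}(f(X_i),f(X_j))|\le4\alpha(|i-j|)$. Averaging over independent symmetric signs gives
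$$\sum_AP(X_i\in A,X_j\in A)\le\sum_AF(A)^2+4\alpha(|i-j|)\le p+4\alpha(|i-j|).$$
If $S_i>s$, such a coincidence occurs for some $j$ in the block with $|j-i|>(s-1)/2$. Sum over these $j$. □

**Lemma 4** *For $\varepsilon,\eta>0$ there are positive constants $\tau=\tau(\varepsilon,\eta)$ and $C=C(\varepsilon,\eta)$ with the following property. If $U_1,\dots,U_N\ge0$ are independent and $\mu=\sum EU_j\le\eta$, then*
$$P\Big(\Big|\sum U_j-\mu\Big|>\varepsilon\Big)\le C\,\Psi,\qquad \Psi=\sum_jE\big(U_je^{-\tau/U_j}\big).$$
*For fixed $\varepsilon$, $\tau(\varepsilon,\eta)\to\infty$ as $\eta\to0$.*

**Proof** Put
$$u=\log\Big(1+\frac{\varepsilon}{2\eta}\Big),\qquad \tau_1=\frac{u\varepsilon}2-\eta(e^u-1-u)=\Big(\eta+\frac\varepsilon2\Big)u-\frac\varepsilon2>0 .$$
Then $\tau=\min\{\tau_1,\varepsilon^2/(8\eta)\}$ tends to infinity as $\eta\to0$. Write $W(z)=\sum_iU_iI(U_i\le z)$.

The $U_j$ with $W(U_j)\le\mu+\varepsilon/2$ have sum at most $\mu+\varepsilon/2$, as one sees by considering the largest of them. Hence
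$$P\Big(\sum U_j>\mu+\varepsilon\Big)\le\frac2\varepsilon\sum_jE\big[U_jI(W(U_j)>\mu+\varepsilon/2)\big].$$
For $z>0$, convexity and independence give $E(e^{uW(z)/z}\mid U_j=z)\le e^u\exp\{\mu(e^u-1)/z\}$. So, given $U_j=z$, the event $W(U_j)>\mu+\varepsilon/2$ has probability at most $e^ue^{-\tau_1/z}$. The upper tail is therefore at most $2e^u\Psi/\varepsilon$.

For the lower tail we may assume $\mu>\varepsilon$. Choose $z>0$ with
$$\sum EU_jI(U_j>z)\le\varepsilon/2\le\sum EU_jI(U_j\ge z).$$
The second moments of the summands of $W(z)$ add up to at most $\eta z$. Chernoff's bound and $e^{-t}\le1-t+t^2/2$ $(t\ge0)$ give
$$P\Big(\sum U_j<\mu-\varepsilon\Big)\le P\big(W(z)-EW(z)<-\varepsilon/2\big)\le e^{-\varepsilon^2/(8\eta z)}\le e^{-\tau/z}\le\frac{2\Psi}\varepsilon.\qquad\square$$

## 2. Strong consistency of the modified partitioning estimate

**Theorem 2.1** *Assume (1.1), $E|Y|<\infty$ and $b_n\to\infty$. Let $w_n>0$ be numbers with $\liminf v_n(x)/w_n>0$ a.e. $[F]$. Then $\widetilde m_n$ is strongly consistent under either of the following conditions.*

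*(i) $w_n$ is nonincreasing, $b_n$ is nondecreasing, and for some $\theta>0$*
$$\sup_{y\ge4}\ \sum_{n:\,b_n\ge y}\frac1n\exp\{-\theta h(nw_n,y)\}<\infty.\tag{2.1}$$

*(ii) With no monotonicity assumed,*
$$\liminf_{n\to\infty}\frac{nw_n}{b_n(\log b_n+\log\log n)^\kappa\log\log n}>0.\tag{2.2}$$

If (1.2) holds, then $b_n\le n$ eventually, and (ii) holds with $\kappa=1$ and $w_n=b_n\log^2(n+1)/n$. Thus Theorem 2.1 of [1] is a special case.

**Proof** We consider only $k\ge k_0$, where $k_0\ge2$ is large and $b_n\ge4$ for $n\ge2^{k_0}$.

*Step 1. A dyadic form of the hypothesis.* Let $\Lambda_k(y)=\min\{nw_n:n\in D_k,\ b_n\ge y\}$, with $\min\emptyset=\infty$. We claim that, for some $\theta>0$,
$$\inf_{k,\;y\ge4}h(\Lambda_k(y),y)>0,\qquad \sup_{y\ge4}\sum_k e^{-\theta h(\Lambda_k(y),y)}<\infty.\tag{2.3}$$
Under (ii), this follows from $h(nw_n,y)\ge h(nw_n,b_n)\ge c\log k$ for $n\in D_k$ and $y\le b_n$.

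Under (i), let $K_*$ be the supremum in (2.1). If $\Lambda_k(y)<\infty$ and $n\in D_{k+j}$ with $j\ge1$, then $b_n\ge y$ and $nw_n\le2^{j+1}\Lambda_k(y)$. Also $\sum_{n\in D_{k+j}}1/n\ge1/2$. Taking $j=1$ and summing over $k$ proves the second part of (2.3), with $4\theta$ in place of $\theta$. Fixing $k$ and summing over $j\le J$ gives
$$J\exp\{-\theta2^{J+1}h(\Lambda_k(y),y)\}\le2K_*.$$
A fixed $J>4K_*$ proves the first part.

By (1.3), property (2.3) survives multiplication of $w_n$ by a positive constant. By Lemma 1 and a countable union, it therefore suffices to prove convergence for a.e. $x$ in
$$\Gamma=\{x:p_n(x)\ge w_n\text{ for all large }n\}.$$

Fix $a\in(1,2)$. Call a pair of integers $(k,l)$, $l\ge0$, *admissible* if $w_n\le a^{-l}$ for some $n\in D_k$. Let $B_{kl}$ be the largest $b_n$ among these $n$, and put $\lambda_{kl}=2^ka^{-l}$. All sums over $(k,l)$ are over admissible pairs.

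If $4\le y\le B_{kl}$, then $\lambda_{kl}\ge\Lambda_k(y)/2$. So for fixed $k$ and $y$, the successive values of $h(\lambda_{kl},y)$ are at least $a^{j/(1+\kappa)}h(\Lambda_k(y),y)/2$, $j=0,1,\dots$. The two parts of (2.3) now give
$$\sup_{y\ge4}\sum_{(k,l):\,B_{kl}\ge y}e^{-2\theta h(\lambda_{kl},y)}<\infty.\tag{2.4}$$
Taking $y=B_{kl}$ in the first part of (2.3) gives $4\le B_{kl}\le C\lambda_{kl}\le C2^k$. In particular, each $k$ has at most $Ck$ admissible values of $l$.

For any $\delta>0$, (1.3) provides a $y$ such that $\delta h(\lambda,4)\ge2\theta h(\lambda,y)$ for all $\lambda$. All but finitely many pairs have $B_{kl}\ge y$. Hence
$$\sum_{(k,l)}e^{-\delta h(\lambda_{kl},4)}<\infty\quad\text{for every }\delta>0.\tag{2.5}$$

*Step 2. The main estimate.* Fix $\varepsilon>0$ and integers $n_k\in[2^k,2^{k+1}]$. For each admissible pair let $\mathcal D_{kl}$ be a family of disjoint Borel sets with $a^{-l-1}<F(A)\le a^{-l}$. Consider two cases.

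(A) $\varphi$ is a fixed Borel function with values in $[0,1]$, and $\eta=1$.

(B) $\varphi(t)=\varphi_{kl}(t)=|t|I(M<|t|\le B_{kl})$ with $M\ge4$. Here $\eta\in(0,\varepsilon]$ is chosen below, independently of $M$.

Call $A\in\mathcal D_{kl}$ *bad* if $\bar\varphi(A)\le\eta$ and $|T_{n_k}(\varphi,A)/(n_kF(A))-\bar\varphi(A)|>3\varepsilon$. We show that in both cases
$$\sum_{(k,l)}\sum_{A\in\mathcal D_{kl}}F(A)P(A\text{ is bad})<\infty.\tag{2.6}$$

Write $n=n_k$, $\lambda=\lambda_{kl}$, $V_i=\varphi(Y_i)$ and $\tau=\tau(\varepsilon,\eta)$. Divide $\{1,\dots,n\}$ into consecutive blocks $I_j$ of length
$$L=\lceil(3k/c_0)^\kappa\rceil,\tag{2.7}$$
the last possibly shorter. Then $\alpha(L)\le C_02^{-4k}$. The variables
$$U_j=\frac1{nF(A)}\sum_{i\in I_j}V_iI_A(X_i)$$
lie in $[0,CL]$, since $nF(A)\ge\lambda/2$ and $B_{kl}\le C\lambda$.

Apply Lemma 2 to the odd and even blocks separately. The total coupling error exceeds $\varepsilon$ with probability at most $CnL\alpha(L)\le C2^{-k}$. If $\bar\varphi(A)\le\eta$, Lemma 4 applies to each of the two independent families. Therefore
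$$P(A\text{ is bad})\le C\sum_jE(U_je^{-\tau/U_j})+C2^{-k}.$$

Suppose that $S$ observations of the block $I_j$ fall in $A$, and that their values $V_i$ have sum $Z>0$. Those with $V_i\ge Z/(2S)$ contribute at least $Z/2$, and each of them satisfies $1/U_j\ge\lambda/(4SV_i)$. Defining $S_i$ as in Lemma 3 for the family $\mathcal D_{kl}$, we obtain
$$\sum_{A\in\mathcal D_{kl}}F(A)P(A\text{ is bad})\le\frac Cn\sum_{i\le n}E\big[V_ie^{-\tau\lambda/(4S_iV_i)}\big]+C2^{-k}.\tag{2.8}$$

Let $y\ge4$ and let $H$ be an event on which $V_i\le2y$. We claim that
$$E\big[V_ie^{-\tau\lambda/(4S_iV_i)}I_H\big]\le C\big(yP(H)+y^{-1}\big)e^{-c_2h(\tau\lambda,y)}+C2^{-k/2},\tag{2.9}$$
where $c_2$ depends only on the constants in (1.1). To prove this, take
$$s=\max\{K(\log y)^\kappa,\ (\tau\lambda/y)^{\kappa/(1+\kappa)}\},$$
with $K\ge1$ large in terms of those constants. The left side of (2.9) is at most
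$$2yP(H)e^{-\tau\lambda/(8sy)}+2yP(S_i>s).$$
The first term has the required form because $\tau\lambda/(sy)\ge h(\tau\lambda,y)/K$. The second vanishes if $s\ge L$.

If $s<L$, use Lemma 3 with $p=\lambda2^{-k}$. Since $2s^\gamma\ge K^\gamma\log y+h(\tau\lambda,y)$, for large $K$ we have
$$ye^{-c_1s^\gamma}\le y^{-1}e^{-c_1h(\tau\lambda,y)/2}.$$
For large $K$, the inequality $s<L$ also forces $y\le2^{k/8}$ and $\tau\lambda\le yL^{1+\gamma}$. Hence
$$yLp\le\tau^{-1}y^2L^{2+\gamma}2^{-k}\le C2^{-k/2}.$$
This proves (2.9).

In case (A), use (2.9) with $y=4$ and $H$ the whole space. Then (2.6) follows from (2.8), (1.3) and (2.5).

In case (B), choose $\eta$ so small that $\tau\ge1$ and $c_2\tau^{1/(1+\kappa)}\ge2\theta$. Use (2.9) with $H=\{y\le|Y_i|<2y\}$ for each power of two $y\in[4,B_{kl}]$. There are at most $Ck$ such events, and they cover $\{V_i>0\}$. Summing first over $(k,l)$ and using (2.4), we bound the series in (2.6) by
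$$C\sum_{j\ge2}\big(2^jP(2^j\le|Y|<2^{j+1})+2^{-j}\big)+C\sum_kk^22^{-k/2}\le C(1+E|Y|).$$

*Step 3. Passing to all $n$.* We use a monotone sandwich in the manner of Etemadi [12]. For an admissible pair, consider all cells of the partitions $\mathcal A_n$, $n\in D_k$, whose measure lies in $(a^{-l-1},a^{-l}]$. There are finitely many, and any two are nested or disjoint. Since $a<2$, those contained in a given maximal one $A^+$ form a chain. Let $A^-$ be its smallest member.

The sets $A^+$ form a disjoint family, as do the sets $A^-$, and $F(A^+)\le aF(A^-)$. Apply (2.6) to both families. By Tonelli's theorem and the Borel–Cantelli lemma, for a.e. $x$ there are a.s. only finitely many pairs $(k,l)$ for which $x$ lies in some $A^+$ with $A^+$ or $A^-$ bad. We use this for countably many choices of the parameters.

Let $x\in\Gamma$ and let $n\in D_k$ be large. Choose $l$ with $a^{-l-1}<p_n(x)\le a^{-l}$. Then $(k,l)$ is admissible, $b_n\le B_{kl}$, and $A^-\subset A_n(x)\subset A^+$ for one of the maximal cells.

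In case (A), use the sequences $n_k=\lfloor2^k(1+j/J)\rfloor$, $0\le j\le J$. If $n'\le n\le n''$ are neighbouring points of this grid, then
$$T_{n'}(\varphi,A^-)\le T_n(\varphi,A_n(x))\le T_{n''}(\varphi,A^+),\qquad|\bar\varphi(A^\pm)-\bar\varphi(A_n(x))|\le a-1.$$
Let $\varepsilon\downarrow0$, $a\downarrow1$ and $J\to\infty$ along sequences. By Lemma 1 and linearity, for each bounded Borel $\varphi$,
$$\frac{T_n(\varphi,A_n(x))}{np_n(x)}\to E(\varphi(Y)|X=x)\quad\text{a.s., for a.e. }x\in\Gamma.\tag{2.10}$$

In case (B), take $a=3/2$ and $n_k=2^{k+1}$. For a.e. $x$ there is an integer $M\ge4$ with $E(|Y|I(|Y|>M)\mid X=x)<\eta$. The set $A^+$ equals $A_{n'}(x)$ for some $n'\in D_k$, so Lemma 1 gives $\bar\varphi_{kl}(A^+)\le\eta$ for large $k$. Since $A^+$ is eventually not bad,
$$\sum_{i\le n}|Y_i|I(M<|Y_i|\le b_n)I_{A_n(x)}(X_i)\le4\varepsilon\,2^{k+1}F(A^+)\le12\varepsilon\,np_n(x).$$
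Combine this with (2.10) for $\varphi=1$ and for $\varphi(t)=tI(|t|\le M)$. We get $\limsup|\widetilde m_n(x)-m(x)|\le13\varepsilon$ a.s., and $\varepsilon$ is arbitrary. □

## 3. Necessity of the condition

Call the partitions *regular* if all cells of $\mathcal A_n$ have the same volume $v_n$ and $Q=[0,1)^d$ is a union of cells. Nested dyadic cubes are an example. The sequence $v_n$ is then nonincreasing.

**Theorem 3.1** *Let the partitions be regular and let $b_n\to\infty$ be nondecreasing. Then $\widetilde m_n$ is strongly consistent for every identically distributed sample with (1.1) and $E|Y|<\infty$ if and only if (2.1) holds with $w_n=v_n$ for some $\theta>0$.*

*If the condition fails, then for every $c_0>0$ there is such a sample with $\alpha(t)\le3e^{-c_0t^\gamma}$, $X$ uniform on $Q$, $Y\ge0$ independent of $X$ and $m\equiv1$, for which $P(\widetilde m_n(x)\to1)=0$ for a.e. $x\in Q$.*

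**Proof** Sufficiency is Theorem 2.1. Suppose that (2.1) fails for every $\theta$. Put $u_k=v_{2^k}$ and $\lambda_k=2^ku_k$, so that $\lambda_{k+1}\le2\lambda_k$.

The samples below consist of independent finite pieces. For fixed $x$, each observation a.s. lies outside $A_n(x)$ for large $n$. Kolmogorov's zero-one law therefore applies to the limiting behaviour of $\widetilde m_n(x)$.

If $\lambda_k\not\to\infty$, take independent uniform $X_i$ and $Y_i=1$. The probability $(1-u_k)^{2^k}$ that $A_{2^k}(x)$ contains no observation is bounded below along a subsequence. So $\widetilde m_n(x)=0$ infinitely often, a.s. From now on assume $\lambda_k\to\infty$.

*Step 1. A consequence of the failure of (2.1).* Put
$$\Sigma(\theta,y)=\sum_{k:\ y\le\min(b_{2^k},\lambda_k)}e^{-\theta h(\lambda_k,y)}.$$
We claim that
$$\limsup_{y\to\infty}\Sigma(\theta,y)=\infty\quad\text{for every }\theta>0.\tag{3.1}$$

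Suppose first that $\lambda_k\le b_{2^k}$ for infinitely many $k$. For such a $k$, let $k^*\ge k$ minimize $\lambda_{k'}$ over $k'\ge k$, and put $y=\lambda_{k^*}$. Every $k'\ge k^*$ occurs in $\Sigma(\theta,y)$, and $h(\lambda_{k'},y)\le1$ as long as $2^{k'-k^*}\le(\log y)^\kappa$. Since $y\to\infty$ with $k$, (3.1) follows.

Otherwise the restriction $y\le\lambda_k$ removes a bounded number of terms. For $2^{k-1}<n\le2^k$ we have $b_n\le b_{2^k}$ and $nv_n\ge\lambda_k/2$. So the series in (2.1) with parameter $2\theta$ is at most $\Sigma(\theta,y)+C$, and $\Sigma(\theta,\cdot)$ is unbounded. If $\Sigma(\theta,y')$ is finite, then $\Sigma(\theta,\cdot)$ is bounded on $[4,y']$, because $h$ decreases in $y$ and $\Sigma(\theta,y')$ omits only finitely many $k$. This again gives (3.1).

*Step 2. A sampling scheme.* Rare blocks of repeated values are a familiar source of counterexamples for mixing sequences; compare [13]. We confine the repetitions to selected cells and to one size of response at a time.

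Let $\mu$ be a law of $(X,Y)$ with $X$ uniform on $Q$. For certain large $k$ we will specify an integer $s_k$ and a set $\Xi_k$ with $\pi_k=\mu(\Xi_k)\in(0,1)$. In $(2^{k-1},2^k]$ form $N=\lfloor2^{k-1}/s_k\rfloor$ disjoint groups of $s_k$ consecutive indices. Fill each group as follows.

- With probability $\pi_k$, make one draw from $\mu(\cdot|\Xi_k)$ and repeat it throughout the group. Call the group *repeated*.
- Otherwise use independent draws from $\mu(\cdot|\Xi_k^c)$.

All remaining observations have law $\mu$. The groups and the remaining observations are independent. Every observation then has law $\mu$.

The law of a group differs from a product law by at most $\pi_k$ on every event. At most one group meets both a given past and the future at distance $t$, and it must have $s_k>t$. Conditioning on everything outside that group gives
$$\alpha(t)\le3\sup\{\pi_k:s_k>t\}.\tag{3.2}$$

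Fix $x\in Q$ and write $A=A_{2^k}(x)$. Condition on which groups at scale $k$ are repeated and fall in $A$, and on their values. Any other observation then falls in $A$ with probability at most $u_k/(1-u_k)\le2u_k$. By Markov's inequality, with conditional probability at least $1/2$,
$$\text{at most }4\lambda_k\text{ of the other observations up to time }2^k\text{ fall in }A.\tag{3.3}$$

*Step 3. The parameters.* Put $c_3=\min(1,c_0^{-\kappa})$, $\delta_j=2^{-j}$ and $\theta_j=1+34c_3^{-1}\log(200/\delta_j)$.

The terms of $\Sigma(\theta_j,y)$ with $h(\lambda_k,y)>k/8$, or with $k$ below a given bound, have a sum bounded in $y$. By (3.1) we can therefore choose levels $4\le y_1<y_2<\cdots$ and disjoint finite sets $\mathcal K_j$ of integers such that, with $h_k=h(\lambda_k,y_j)$ for $k\in\mathcal K_j$,
$$y_j\le\min(b_{2^k},\lambda_k),\qquad h_k\le k/8,\qquad\sum_{k\in\mathcal K_j}e^{-\theta_j(1+h_k)}\ge1.\tag{3.4}$$
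We take all these $k$ large enough for the estimates below; the required bound does not depend on $j$.

Let $Y$ be independent of $X$, with $P(Y=y_j)=\delta_j/y_j$ and the remaining mass at 0. Then $m\equiv EY=1$.

Fix $k\in\mathcal K_j$ and drop the indices. Put $\rho=\lambda/y\ge1$ and $s_0=\max(\log y,h)^\kappa$. The definition of $h$ gives $h=\rho/s_0$, and (3.4) gives $s_0\le k^\kappa$. Define
$$s=\max\{1,\lfloor c_3\min(s_0,\rho)\rfloor\},\qquad \nu=\lceil16\rho/s\rceil.$$
Then $1\le\rho/s\le2(1+h)/c_3$, and so
$$\nu\le17\rho/s\le34(1+h)/c_3,\qquad N\ge2^{k-2}/s\ge\nu .$$

Let $R_k$ be a union of $\lceil e^{-h}/u\rceil$ cells of $\mathcal A_{2^k}$ in $Q$, and put $\Xi_k=R_k\times\{y\}$. Clearly $\pi\le1/y$. Also $u/y=hs_02^{-k}\le e^{-k/8}\le e^{-h}$, so
$$\pi\le\delta(e^{-h}+u)/y\le e^{-h}.$$
Hence $\pi\le\exp(-s_0^\gamma)$. If $s>t\ge1$, then $t\le c_3s_0$ and $c_0t^\gamma\le s_0^\gamma$. By (3.2), $\alpha(t)\le3e^{-c_0t^\gamma}$ for every choice of the sets $R_k$.

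*Step 4. Divergence.* For the moment choose the $R_k$ uniformly at random, independently for different $k$. Fix $x\in Q$. Let $G_k$ be the event that $x\in R_k$ and exactly $\nu$ repeated groups of scale $k$ fall in $A_{2^k}(x)$.

Given $x\in R_k$, the number of such groups is binomial with parameters $N$ and $\zeta=\delta u/y\le1/2$. Moreover $\delta\nu/68\le N\zeta\le\nu/2$. Using $\binom N\nu\ge(N/\nu)^\nu$, we get
$$P(G_k)\ge e^{-h}(N\zeta/\nu)^\nu e^{-2N\zeta}\ge e^{-h}(\delta/200)^\nu\ge e^{-\theta_j(1+h)}.$$
The $G_k$ are independent, and $\sum P(G_k)=\infty$ by (3.4).

Let $H_k$ be the event that both $G_k$ and (3.3) occur. Then $P(H_k)\ge P(G_k)/2$, so $P(H_k\cap H_{k'})\le4P(H_k)P(H_{k'})$ for $k\ne k'$. The Kochen–Stone lemma [14] states that events with divergent total probability and $P(H_k\cap H_{k'})\le CP(H_k)P(H_{k'})$ occur infinitely often with probability at least $1/C$.

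On $H_k$, since $Y\ge0$, $4\le y\le b_{2^k}$ and $\nu sy\ge16\lambda$,
$$\widetilde m_{2^k}(x)\ge\frac{\nu sy}{\nu s+4\lambda}\ge\frac1{1/y+1/4}\ge2.$$
By the zero-one law, $\limsup\widetilde m_n(x)\ge2$ a.s. for every $x\in Q$. Fubini's theorem gives a deterministic choice of $(R_k)$ for which this holds a.s. for a.e. $x$. □

**Corollary 3.2** *Let the partitions be regular, and let $b_n$ and $t_n$ be as in one row of the table.*

| $b_n$ | $t_n$ |
|---|---|
| $(\log n)^\beta$, $\beta>0$ | $(\log\log n)^{1+\kappa}$ |
| $\exp\{(\log n)^\beta\}$, $0<\beta<1$ | $(\log n)^{\beta\kappa}\log\log n$ |
| $n^\beta$, $0<\beta<1$ | $(\log n)^\kappa$ |

*If $\liminf nv_n/(b_nt_n)>0$, then $\widetilde m_n$ is strongly consistent for every identically distributed sample with (1.1) and $E|Y|<\infty$. If $nv_n/(b_nt_n)\to0$, consistency fails for some such sample.*

**Proof** In the first two rows, sufficiency is (2.2). For the converse take $y=b_{2^k}$. There is an $\varepsilon\in(0,1)$ such that $y\le b_n\le Cy$ for $2^k\le n\le2^{k+k^\varepsilon}$. On this range $h(nv_n,y)=o(\log k)$. The series in (2.1) is thus at least $k^{\varepsilon-o(1)}$, whatever $\theta$ is.

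In the third row, the lower bound on $nv_n$ and (1.3) give $h(nv_n,y)\ge c(n^\beta/y)^{1/(1+\kappa)}$ for $n^\beta\ge y$. This implies (2.1). Conversely, (2.1) implies the first part of (2.3), and hence $nv_n\ge cb_n(\log b_n)^\kappa$ for large $n$. □

## 4. Convergence rate of the modified partitioning estimate

We use the smoothness condition of [1]: for some $0<q\le1$,
$$\frac1{p_n(x)}\int_{A_n(x)}|m(t)-m(x)|F(\mathrm dt)=O(v_n(x)^q)\quad\text{a.e. }[F].\tag{4.1}$$
Under geometric mixing and $E|Y|^r<\infty$, Theorem 3.1 of [1] gives, up to logarithms, the rate $n^{-3q(r-1)/(8(r+1)(q+1))}$. For every $r>1$ the following rate is faster by a power of $n$:
$$\epsilon_n=\begin{cases}\big((\log\log n)^{1+\kappa}/n\big)^{q/(2q+1)},&r>2,\\[2pt] \big((\log n)^\kappa\log\log n/n\big)^{q(r-1)/(qr+r-1)},&1<r\le2.\end{cases}$$
The case $r\le2$ needs only standard blocking, and we make no sharpness claim for it. For $r>2$, Lemma 3 removes every power of $\log n$.

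**Theorem 4.1** *Assume (1.1), (4.1) and $E|Y|^r<\infty$ for some $r>1$. Let $\mathcal A_n$ and $b_n$ be constant on each $D_k$, with $v_n(x)\asymp\epsilon_n^{1/q}$ a.e. $[F]$ and $b_n\asymp\epsilon_n^{-1/(r-1)}$. Then*
$$\widetilde m_n(x)-m(x)=O(\epsilon_n)\quad\text{a.s., a.e. }[F].$$
*If $r>2$ and the partitions are regular, this order is attained: there is an identically distributed sample with (1.1), $|Y|=1$ and $m\equiv0$ such that $\limsup\widetilde m_n(x)/\epsilon_n>0$ a.s., a.e. $[F]$.*

**Proof** For large $k$ write $A=A_{2^k}(x)$, $b=b_{2^k}$, $\epsilon=\epsilon_{2^k}$, $w=\epsilon^{1/q}$ and $\lambda=2^kF(A)$. By Lemma 1, $\lambda\ge c(x)2^kw$.

Divide $\{1,\dots,2^{k+1}\}$ into blocks $I_j$ of the length $L$ in (2.7). Let $\varphi$ be either $1$ or $t\mapsto tI(|t|\le b)$, and put
$$U_j=\lambda^{-1}\sum_{i\in I_j}\varphi(Y_i)I_A(X_i),\qquad W_i=1+|Y_i|.$$
We first show that, for a.e. $x$ and large $k$,
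$$|U_j|\le\frac{Lb}\lambda\le\frac{C(x)\epsilon}{\log k},\qquad\sum_jEU_j^2\le\frac{C(x)\epsilon^2}{\log k}.\tag{4.2}$$

If $r\le2$, then $\lambda\ge c(x)Lb^r\log k$. The Cauchy–Schwarz inequality and Lemma 1 give $\sum_jEU_j^2\le C(x)Lb^{2-r}/\lambda$. Since $b^{1-r}\asymp\epsilon$, (4.2) follows.

If $r>2$, then $2^kw\epsilon^2\asymp(\log k)^{1+\kappa}$, and $b\epsilon$ decreases exponentially in $k$. This gives the first bound. When $F(A)>Lw$, the second follows from $\sum_jEU_j^2\le C(x)L/\lambda$.

For the remaining cells, apply Lemma 3 to $\mathcal D=\{A\in\mathcal A_{2^k}:F(A)\le Lw\}$ with $s=(K\log k)^\kappa$. Put
$$\Delta(A)=L\sum_{i\le2^{k+1}}E\big[W_i^2I(S_i>s)I_A(X_i)\big].$$
The Cauchy–Schwarz inequality within each block gives
$$\lambda^2\sum_jEU_j^2\le s2^{k+1}E[W_1^2I_A(X_1)]+\Delta(A).$$
By Hölder's inequality, for large $K$,
$$\sum_{A\in\mathcal D}\Delta(A)\le C2^kL\,(L^2w+k^{-c_1K})^{1-2/r}\le C2^kk^{-2}.$$
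So the cells of $\mathcal D$ with $\Delta(A)>2^kF(A)$ have total measure at most $Ck^{-2}$, and a.e. $x$ lies in only finitely many of them. For the other cells, Lemma 1 gives $\sum_jEU_j^2\le C(x)s/\lambda$. This proves (4.2).

Now couple the odd and even blocks by Lemma 2. The total error exceeds $\epsilon$ with probability at most $C(x)2^{-3k}$. By (4.2) and the maximal form of Bernstein's inequality, all centred partial sums of each independent family are at most $C'(x)\epsilon$ in absolute value, except with probability $2k^{-2}$. An incomplete block contributes at most $2Lb/\lambda$. The Borel–Cantelli lemma yields
$$\max_{n\in D_k}\Big|\frac{T_n(\varphi,A)}{nF(A)}-\bar\varphi(A)\Big|=O(\epsilon)\quad\text{a.s.}$$
for both choices of $\varphi$. For the truncated identity, Lemma 1 and (4.1) give
$$|\bar\varphi(A)-m(x)|\le b^{1-r}E(|Y|^r\mid X\in A)+O(w^q)=O(\epsilon).$$
Taking the ratio proves the upper bound.

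For the lower bound use the scheme and notation of Section 3, with $Y$ a symmetric sign independent of $X$. For every large $k$, let $R_k$ be a random union of $\lceil k^{-1/2}/u_k\rceil$ cells in $Q$, and put
$$\Xi_k=R_k\times\{-1,1\},\qquad s_k=\big\lfloor(\log k/(2c_0))^\kappa\big\rfloor.$$
Then $\pi_k\le2k^{-1/2}$, and (3.2) gives $\alpha(t)\le6e^{-c_0t^\gamma}$ for every realization of $(R_k)$.

Fix $x\in Q$, and let $\nu$ now denote the number of repeated groups of scale $k$ that fall in $A_{2^k}(x)$. Let $G_k$ be the event that $x\in R_k$, that $\lambda_k/(8s_k)\le\nu\le\lambda_k/s_k$, and that the $\nu$ signs of these groups have sum at least $\frac12\sqrt{\nu\log k}$.

Given $x\in R_k$, the variable $\nu$ is binomial with mean asymptotic to $\lambda_k/(2s_k)$, which grows exponentially in $k$. So the second requirement has conditional probability tending to 1. Given such a $\nu$, the third has probability $k^{-1/8+o(1)}$, since the normal approximation to binomial tails holds at $o(\nu^{1/6})$ standard deviations [15, Chapter VII]. Thus $P(G_k)\ge1/k$ for large $k$.

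Given $G_k$, the event (3.3) has probability at least $1/2$. By symmetry, with conditional probability at least $1/4$ it occurs and the other responses in the cell have a nonnegative sum. In that case
$$\widetilde m_{2^k}(x)\ge\frac{s_k\sqrt{\nu\log k}}{10\lambda_k}\ge c\sqrt{\frac{s_k\log k}{\lambda_k}}\ge c\,\epsilon_{2^k}.$$
The Kochen–Stone lemma, the zero-one law and Fubini's theorem finish the proof as in Step 4 of Theorem 3.1. □
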